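# Inverse theorems for testing fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-copy tests for fermionic Gaussian states and Slater determinants were recently proved sound, independently of the number of modes, for states that pass with probability close to one. We determine what these tests certify when the acceptance probability is an arbitrary $\delta>0$. They do not certify Gaussian fidelity: a state can pass with constant probability while its fidelity with every Gaussian state tends to zero. We prove that a bounded number of quasiparticles is the only obstruction.

1. A state that passes with probability $\delta$ has weight at least $0.99\,\delta$ on the states with $\mathrm{poly}(1/\delta)$ quasiparticles above a single Gaussian vacuum.
2. Reading the Gaussian test's measurement outcome modulo 8 gives an exponentially more sensitive test. Bias $\delta$ forces weight $0.99\,\delta$ on the states with $\mathrm{polylog}(1/\delta)$ quasiparticles.

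No bound depends on the number of modes. The weight is optimal, and both quasiparticle counts are optimal up to the degree of the polynomial. These results are fermionic counterparts of the inverse theorems behind tolerant stabilizer testing, but the proof uses no additive combinatorics.

## 1 Introduction

The analysis of a property test has two regimes. In the first, the input passes almost always, and one shows that it is close to the target class. In the second, the input passes only with some small probability $\delta$, and one asks whether it still contains a structured component. A result of the second kind is called an *inverse theorem*. For stabilizer states, the first regime was settled by Gross, Nezami, and Walter [GNW21]. The second was settled in [AD25, BvDH25, MT25] using the polynomial Freiman–Ruzsa theorem [GGMT25].

For $n$ fermionic modes with Majorana operators $\gamma_1,\dots,\gamma_{2n}$, the basic test measures Bravyi's observable [Bra05]
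$$\Lambda=\frac12\sum_{a=1}^{2n}\gamma_a\otimes\gamma_a$$
on two copies of a state $\rho$ and accepts the outcome $0$. Write $p(\rho)$ for its acceptance probability. Iyer, O'Gorman, Parekh, Thompson, and Zhao [IOP+26] proved that a pure state at trace distance $\varepsilon$ from the Gaussian states has $p\le1-\varepsilon^2/8$. This settles the first regime, and it is informative when $p>7/8$.

**Question 1.1.** *What structure is forced on a state that passes a Gaussianity test with small but non-negligible probability?*

The stabilizer analogy suggests that the state should have fidelity $\mathrm{poly}(\delta)$ with a Gaussian state. This is false: a random three-particle state has $p\ge1/8$ and vanishing Gaussian fidelity (Theorem 1.6). Such a state is nonetheless close to the vacuum in a weaker sense, since it has only three excitations. We show that this weaker notion answers Question 1.1.

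### 1.1 Main results

All states commute with the fermionic parity operator, and they may be mixed unless stated otherwise. A pure Gaussian state $g$ is the vacuum of a family of quasiparticle modes. Let $N_g$ be their number operator, and let $\Pi^g_{\le D}$ project onto $N_g\le D$.

**Definition 1.2** (Quasiparticle weight). For $D\ge0$, let
$$W_D(\rho)=\max_g\ \mathrm{tr}\big(\rho\,\Pi^g_{\le D}\big),$$
where $g$ ranges over pure Gaussian states. In particular, $W_0$ is the Gaussian fidelity.

Our main theorem concerns the characteristic function of the measurement outcome,
$$m_\theta(\rho,\sigma)=\mathrm{tr}\big[e^{i\theta\Lambda}(\rho\otimes\sigma)\big],\qquad m_\theta(\rho)=m_\theta(\rho,\rho).$$
This is the expectation of a beam splitter of angle $\theta$, and it lies in $[0,1]$ for $0\le\theta\le\pi/2$. On two copies of a pure state, $\Lambda$ is a multiple of 4 (Lemma 2.2(c)), so
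$$m_{\pi/4}(\psi)=\Pr[\Lambda\equiv0\ (\mathrm{mod}\ 8)]-\Pr[\Lambda\equiv4\ (\mathrm{mod}\ 8)].$$

**Theorem 1.3** (Inverse theorem). *Let $0<\theta\le\pi/4$ and $0<\delta,\varepsilon\le1$. If $m_\theta(\rho,\sigma)\ge\delta$ for some state $\sigma$, for instance $\sigma=\rho$, then*
$$W_D(\rho)\ge(1-\varepsilon)\delta\qquad\text{with}\qquad D=O\!\left(\Big(\frac{\log(2/\delta)}{\varepsilon\theta}\Big)^{300}\right).$$
*Conversely, $m_\theta(\rho)\ge(\cos\theta)^{2D}\,W_D(\rho)^2$ for every $D$.*

All implied constants are absolute unless a subscript says otherwise. The theorem yields polynomial inverse theorems for both fermionic tests of [IOP+26].

**Theorem 1.4** (Soundness at every acceptance probability). *Let $0<\delta,\varepsilon\le1$. There is $D=(2/\varepsilon\delta)^{O(1)}$ such that:*

1. *If $p(\rho)\ge\delta$, then $W_D(\rho)\ge(1-\varepsilon)\delta$.*
2. *If $\rho$ has definite particle number and passes the Slater test of [IOP+26] with probability at least $\delta$, then $\mathrm{tr}(\rho\,\Pi^s_{\le D})\ge(1-\varepsilon)\delta$ for some Slater determinant $s$.*

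*Conversely, $p(\rho)\ge W_D(\rho)^2/(4\sqrt{D+1})$ for every integer $D\ge 0$.*

**Corollary 1.5** (Tolerant testing at low fidelity). *For $D\ge0$ and $0<\varepsilon\le1$ there is $D'=\mathrm{poly}(D+2,\log(2/\varepsilon))$ such that $W_D(\rho)\ge\varepsilon$ can be distinguished from $W_{D'}(\rho)\le\varepsilon^2/10$, with probability $2/3$, using $O(\varepsilon^{-4})$ copies. The tester acts on two copies at a time and uses $O(n)$ gates per round.*

The form of these statements is forced.

**Theorem 1.6** (Lower bounds).

1. *For each integer $D\ge3$ there are pure $n$-mode states with $m_{\pi/4}\ge2^{-D}$, $p\ge1/(4\sqrt{D+1})$, and $W_{D-3}=O_D(n^{-1}\log n)$.*
2. *For all integers $M\ge1$ and $D\ge0$ there are pure states with $m_{\pi/4}\ge 1/M$, $p\ge1/M$, and $W_D\le1/M+o(1)$ as $n\to\infty$.*

| Hypothesis | Weight obtained | Quasiparticles sufficient | Quasiparticles necessary |
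|---|---|---|---|
| $p\ge\delta$ | $0.99\,\delta$ | $\delta^{-O(1)}$ | $\Omega(\delta^{-2})$ |
| $m_{\pi/4}\ge\delta$ | $0.99\,\delta$ | $\log^{O(1)}(1/\delta)$ | $\Omega(\log(1/\delta))$ |

*Table 1. The bounds for small $\delta$. None depends on the number of modes.*

We have not optimized the exponent 300. Whether $O(\log(1/\delta))$ quasiparticles suffice in the second row remains open, and we do not treat bosons.

### 1.2 Technical overview

Write $m_\theta(\rho,\sigma)=\mathrm{tr}(B\sigma)$, where $B$ is a positive operator determined by $\rho$. The goal is to find a vector with few quasiparticles on which $B$ nearly attains its norm. There are four steps.

1. **Reduce the angle.** Suppose a pure state has $D$ quasiparticles and non-negligible $m_\theta$. An argument on $O(\log D)$ copies transfers this to an angle slightly larger than $D^{-1/2}$. At that angle, only polynomials of degree far below $D$ contribute.

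2. **Filter.** Apply low-degree polynomials to the state until its low-degree moments cannot be increased. Afterwards, low-degree even polynomials act on the state almost as scalars.

3. **Extract a Gaussian state.** The anticommutation relations bound an odd operator by its derivatives. Together with Step 2, this reduces the extremal polynomial to a quadratic one and shows that the covariance matrix is nearly pure. The outcome is weak: weight $\exp(-D^{1/4})$ on the states with $D^{1-\Omega(1)}$ quasiparticles above a new vacuum.

4. **Descend through scales.** The operator $B$ is approximately banded with respect to every $N_g$. Hence even this tiny component of a top eigenvector can be cut out with almost no loss in the Rayleigh quotient. The losses over all scales form a geometric series, which removes the dependence on $n$.

### 1.3 Related work

**Fermionic Gaussian testing.** Dimension-independent soundness was proved in [IOP+26] and, independently, in [YPH+26, BCWW26, WL26]. These works bound the distance to an exactly Gaussian state. By Theorem 1.6, no conclusion of that type holds at acceptance probability $1/8$. The distribution of $\Lambda$ and its measurement by Bell sampling are studied in [Tar26], and beam-splitter characterizations of Gaussianity appear in [LB24]. We know of no earlier dimension-free structure theorem for small acceptance probability.

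**Other inverse theorems.** Besides the stabilizer results above, fully tolerant testing of product states is treated in [BHN26]. The need for quasiparticles resembles the need for approximate agreement in low-acceptance direct product testing [DG08].

**Techniques.** Step 3 develops the anticommutator idea in Christiansen's Hilbert–Schmidt bound for two-body density matrices [Chr24], and it uses Yang's bound on pair operators [Yan62]. Step 2 is in the spirit of reweighting [BKS17]. Step 4 uses ball growing as in [LR99]. Extra copies and their rotation group are also analytical tools in [IOP+26], but we use neither its spectral gap nor its gradient flow.

## 2 Preliminaries

**Notation.** We identify a unit vector with its density operator, and write $\langle Q\rangle_v=\langle v|Q|v\rangle$. "Large" means larger than an absolute constant.

### 2.1 Fermions

For $S\subseteq[2n]$, let $\gamma_S$ be the ordered product of the $\gamma_a$ with $a\in S$. An operator is *even* or *odd* if it commutes or anticommutes with parity. It has *degree at most $k$* if it is a combination of the $\gamma_S$ with $|S|\le k$.

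A *frame* is a family $c_1,\dots,c_n$ of linear combinations of the $\gamma_a$ satisfying the canonical anticommutation relations. The pure Gaussian states are the vacua $g$ of frames, and $N_g=\sum_jc_j^\dagger c_j$. Let $\Pi^g_r$ project onto $N_g=r$. We call the range of $\Pi^g_{\le r}$ the *ball of radius $r$ around $g$*. An operator of degree at most $k$ maps this ball into the ball of radius $r+k$. Gaussian unitaries permute the balls of a given radius.

In a fixed frame, write $N$ for the number operator, $c_S$ for ordered products, and $c_S^\dagger=(c_S)^\dagger$. Define the level weights
$$A_j(v)=\sum_{|S|+|T|=2j}\big|\langle c_S^\dagger c_T\rangle_v\big|^2 .$$

**Lemma 2.1.** *Let $v$ be a unit vector of definite parity.*

*(a) Some pure Gaussian state $g$ has $\langle N_g\rangle_v\le2(\langle N\rangle_v-A_1(v))$.*

*(b) Every pure Gaussian state $g$ satisfies $N\preceq2N_g+4\langle N+N_g\rangle_v$.*

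*Proof.* (a) Let $G$ be the Gram matrix of the $2n$ vectors $c_jv,c_j^\dagger v$. Expanding gives $\mathrm{tr}(G-G^2)=2(\langle N\rangle_v-A_1(v))$. A change of frame conjugates $G$ by a unitary. By the normal form of real antisymmetric matrices, there is a frame in which $G$ is diagonal with entries $\nu_j,1-\nu_j$ and occupations $\nu_j\le1/2$. Its vacuum satisfies $\langle N_g\rangle_v=\sum\nu_j\le2\sum\nu_j(1-\nu_j)=\mathrm{tr}(G-G^2)$.

(b) Write $c_j=\alpha_j+\beta_j^\dagger$, where $\alpha_j,\beta_j$ are combinations of the annihilation operators of $g$. Then $\sum(\alpha_j^\dagger\alpha_j+\beta_j^\dagger\beta_j)=N_g$, and $d=\sum\{\beta_j,\beta_j^\dagger\}$ is a scalar. Cauchy–Schwarz applied to $c_j=\alpha_j+\beta_j^\dagger$ gives $N\preceq2N_g+2d$. Applied to $\beta_j^\dagger=c_j-\alpha_j$, it gives $d\preceq2N+2N_g$. Take the expectation of the latter in $v$. ∎

### 2.2 Beam splitters

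On several registers we insert parity strings, so that Majorana operators of different registers anticommute. This does not affect even operators. With primes marking the second register, the beam splitter $U_\theta=\exp(\frac\theta2\sum_a\gamma_a\gamma_a')$ has two factorizations:
$$U_\theta=\prod_a\Big(\cos\tfrac\theta2+\sin\tfrac\theta2\,\gamma_a\gamma_a'\Big)
=(\cos\theta)^{N+N'}\prod_j\Big(1+\tan\theta\,(c_j^\dagger c_j'+c_jc_j'^\dagger)+\tan^2\theta\,c_j^\dagger c_jc_j'^\dagger c_j'\Big).$$
The second holds in every frame for $|\theta|<\pi/2$, and is checked one mode at a time.

When either product is multiplied out, each term is a monomial on the first register times the adjoint of the same monomial on the second. For even operators $X,Y$, the bilinear form $m_\theta(X,Y)=\mathrm{tr}[U_\theta(X\otimes Y)]$ therefore satisfies
$$m_\theta(X,Y)=\sum_{S\subseteq[2n]}\omega_\theta(S)\,\mathrm{tr}(X\gamma_S)\,\mathrm{tr}(Y\gamma_S^\dagger),\qquad \omega_\theta(S)=(\cos\tfrac\theta2)^{2n-|S|}(\sin\tfrac\theta2)^{|S|},\tag{2.1}$$
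$$m_\theta(X,Y)=\sum_{S,T\subseteq[n]}(\tan\theta)^{|S|+|T|}\,\mathrm{tr}(\tilde Xc_S^\dagger c_T)\,\mathrm{tr}(\tilde Yc_T^\dagger c_S),\tag{2.2}$$
where $\tilde X=(\cos\theta)^{N/2}X(\cos\theta)^{N/2}$. Only even monomials contribute.

Expanding $e^{i\theta\Lambda}$ also gives (2.1), so this agrees with the definition in Section 1.1. The form is symmetric and invariant under simultaneous Gaussian unitaries. Define the even operator $B_\theta(X)$ by $m_\theta(X,Y)=\mathrm{tr}[B_\theta(X)Y]$, and put $\|X\|_\theta=m_\theta(X^\dagger,X)^{1/2}$.

**Lemma 2.2.** *Let $0\le\theta\le\pi/2$, and let $u,v$ be unit vectors of the same parity.*

*(a) $|m_\theta(X,Y)|\le\|X\|_\theta\|Y\|_\theta$ and $\|X\|_\theta\le\|X\|_1$.*

*(b) The map $B_\theta$ is positive. States satisfy $0\preceq B_\theta(\rho)\preceq1$, and pure Gaussian states satisfy $B_\theta(g)=(\cos\theta)^{N_g}$.*

*(c) $\big\||u\rangle\langle v|\big\|_\theta^2=m_{\pi/2-\theta}(u,v)$. In particular $m_\theta(v)=m_{\pi/2-\theta}(v)$, and $m_{\pi/2}(v)=1$.*

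*(d) If $v$ is supported on $N\le M$, then $\sum_jx^jA_j(v)\le(1+x)^M$ for all $x\ge0$.*

*Proof.* Part (a) follows from Cauchy–Schwarz in (2.1) and the unitarity of $U_\theta$. For even $X$ we have
$$B_\theta(X)=\sum_{T\subseteq[2n]}\omega_{\pi/2-\theta}(T)\,\gamma_TX\gamma_T^\dagger,$$
because both sides multiply each even $\gamma_S$ by $2^n\omega_\theta(S)$. This proves positivity and, by comparison with (2.1), part (c). The rest of (b) follows from (a) and (2.2). For (d), take $\tan^2\theta=x$, choose $X$ with $\tilde X=|v\rangle\langle v|$, and apply $\|X\|_\theta\le\|X\|_1$ to (2.2). ∎

**Lemma 2.3** (Band structure in every frame). *Let $u,v$ be unit vectors with exactly $r$ and $s$ quasiparticles in some frame.*

*(a) For $0<\theta<\pi/2$, we have $m_\theta(u,v)\le\exp\big(-\frac12\sin^2\theta\,(\sqrt r-\sqrt s)^2\big)$.*

*(b) For $0<\theta\le\pi/4$ and every state $\rho$, we have $|\langle u|B_\theta(\rho)|v\rangle|\le\exp\big(-\frac18(\sqrt r-\sqrt s)^2\big)$.*

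*Proof.* For any $z>0$, Cauchy–Schwarz in (2.2) and Lemma 2.2(d) give
$$m_\theta(u,v)\le(\cos^2\theta+z\sin^2\theta)^{r/2}(\cos^2\theta+z^{-1}\sin^2\theta)^{s/2}\le e^{\frac12\sin^2\theta\,(rz+s/z-r-s)}.$$
Taking the infimum over $z$ proves (a).

In (b), the matrix element vanishes unless the parities agree. If they agree, Lemma 2.2(a,c) bounds it by $m_{\pi/2-\theta}(u,v)^{1/2}$, and (a) applies. ∎

### 2.3 Polynomials and derivatives

Fix a frame and $0<t\le1$. Every operator has a unique normal-ordered expansion $Q=\sum Q_{S,T}\,c_S^\dagger c_T$. Let $Q_r$ be its part with $|S|+|T|=r$, and define the coefficient norm
$$|Q|^2=\sum_{S,T}t^{-|S|-|T|}\,|Q_{S,T}|^2 .$$
Then $|Q^\dagger|=|Q|$ and $|1|=1$.

Let $\xi_{2j-1}=(c_j+c_j^\dagger)/\sqrt2$ and $\xi_{2j}=-i(c_j-c_j^\dagger)/\sqrt2$. Set $\partial_aQ=[\xi_a,Q]$ for even $Q$ and $\partial_aQ=\{\xi_a,Q\}$ for odd $Q$. Write $\partial_S$ for ordered compositions.

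Normal ordering identifies the operators with the exterior algebra on the $c_j,c_j^\dagger$. The passage from these generators to the $\xi_a$ is unitary. Since $\partial_a$ is a graded derivation with $\partial_a\xi_b=\delta_{ab}$, it acts on this exterior algebra by deleting $\xi_a$.

**Lemma 2.4.**

*(a) If $Q$ has degree at most $k$, then $\sum_{|S|=s}|\partial_SQ|^2\le(kt)^s|Q|^2$.*

*(b) If $\iota=\sum_{a<b}z_{ab}\partial_b\partial_a$, then $|\iota Q_{2j}|^2\le t^2j\,|Q_{2j}|^2\sum_{a<b}|z_{ab}|^2$.*

*(c) If $Q,Q'$ are both even or both odd, then*
$$\sum_S(-1)^{|S|}(\partial_SQ)^\dagger(\partial_SQ')=\pm\,Q'Q^\dagger,\tag{2.3}$$
*with the plus sign in the even case. Consequently every odd $Q$ satisfies*
$$Q^\dagger Q\preceq\sum_{|S|\ \mathrm{odd}}(\partial_SQ)^\dagger(\partial_SQ).\tag{2.4}$$

*Proof.* (a) The sum equals $\sum_r\binom rst^s|Q_r|^2$.

(b) This is Yang's bound [Yan62]. A unitary change of generators brings $\iota$ to the form $\sum_iz_i\partial_{2i}\partial_{2i-1}$ with the same sum of squared moduli. Apply Cauchy–Schwarz, noting that a monomial of degree $2j$ contains at most $j$ of these disjoint pairs.

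(c) By sesquilinearity, take $Q=\xi_I$ and $Q'=\xi_J$. The product $(\partial_SQ)^\dagger(\partial_SQ')$ equals $2^{|S|}\xi_I^\dagger\xi_J$ if $S\subseteq I\cap J$, and vanishes otherwise. The sum is therefore $(-1)^{|I\cap J|}\xi_I^\dagger\xi_J=(-1)^{|I||J|}\xi_J\xi_I^\dagger$. For (2.4), put $Q'=Q$ and discard $QQ^\dagger$ and the terms with $|S|\ge2$ even. ∎

## 3 The central framework: Gaussian structure at small angles

This section finds a better vacuum for a state whose beam-splitter expectation at a small angle is not too small.

**Theorem 3.1.** *Let $w$ be large, let $D\ge w^{10}$ be an integer, and let $\theta=\arctan\sqrt{w/D}$. Suppose a unit vector $\phi$ has exactly $D$ quasiparticles in some frame and $m_\theta(\phi)\ge e^{-\sqrt w}$. Then*
$$W_r(\phi)\ge D^{-O(w^8)}\qquad\text{for some } r=O(Dw^{-1/4}).$$

We work in the given frame, with parameters
$$t=\sqrt{w/D},\qquad k=2\lceil5w\rceil,\qquad\eta=w^{-6},\qquad\kappa=kt=O(w^{3/2}D^{-1/2})=O(w^{-7/2}).$$
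Let $\mathcal P$ be the space of even operators of degree at most $k$. For vectors $x,y$, let $\tau(x,y)$ be the vector with entries $t^{(|S|+|T|)/2}\langle x|c_S^\dagger c_T|y\rangle$, indexed by the monomials in $\mathcal P$. Put $\mu(x)=\|\tau(x,x)\|$. Then
$$|\langle x|Q|y\rangle|\le|Q|\,\|\tau(x,y)\|\quad(Q\in\mathcal P),\qquad\mu(x)^2=\sum_{j\le k/2}t^{2j}A_j(x).$$
By Lemma 2.2(d), $\mu(x)\le e^w\|x\|^2$ for $x$ of definite parity supported on $N\le2D$.

By (2.2), $\sum_jt^{2j}A_j(\phi)=(1+t^2)^Dm_\theta(\phi)\ge e^{w-1-\sqrt w}$. By Lemma 2.2(d), the terms with $j>5w$ contribute at most $e^{-5w}(1+et^2)^D\le1$. Hence
$$\mu(\phi)^2\ge e^{w-2\sqrt w}.\tag{3.1}$$

### 3.1 Filtering

A *filter* is a product $F=QQ'$ with $Q,Q'\in\mathcal P$ and $|Q|,|Q'|\le3$. Start with $v=\phi$. Whenever a filter satisfies
$$\|Fv\|\ge e^{-w}\qquad\text{and}\qquad\mu(Fv)>(1+\eta)\,\mu(v)\|Fv\|^2,$$
replace $v$ by $Fv/\|Fv\|$.

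During the first $3w^7$ steps the vector stays supported on $N\le2D$, where $\mu(v)\le e^w$. So the process stops after $\ell\le2w^7$ steps. From now on $v$ is the final unit vector and $\mu=\mu(v)\ge\mu(\phi)\ge1$. The vector $v$ has definite parity and is supported on $N\le M$, where $M=D+O(w^8)$. Every filter satisfies
$$\mu(Fv)\le\mu\cdot\big((1+\eta)\|Fv\|^2+\eta\big).\tag{3.2}$$
For $\|Fv\|\ge e^{-w}$ this is the stopping condition. Otherwise $\mu(Fv)\le e^{-w}\le\eta$.

**Lemma 3.2.** *Let $x=Q'v$ with $Q'\in\mathcal P$ and $|Q'|\le2$.*

*(a) If $Q\in\mathcal P$ is Hermitian and $|Q|\le1$, then $(1-\eta)\|Qx\|^2\le\mu^2\big((1+\eta)\|x\|^2+\eta\big)$.*

*(b) If $Q\in\mathcal P$, then $\|Qx\|=O\big(\mu|Q|(\|x\|+\sqrt\eta)\big)$.*

*(c) If $Q$ is odd of degree at most $k$, then $\|Qx\|=O\big(\sqrt\kappa\,\mu|Q|(\|x\|+\sqrt\eta)\big)$.*

*Proof.* Put $y=Qx/\mu$. The vectors $x\pm y=(1\pm Q/\mu)Q'v$ are obtained from $v$ by filters, so (3.2) gives
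$$4\mu\|y\|^2=\langle Q\rangle_{x+y}-\langle Q\rangle_{x-y}\le2\mu\big((1+\eta)(\|x\|^2+\|y\|^2)+\eta\big).$$
This rearranges to (a). Splitting $Q$ into Hermitian and anti-Hermitian parts gives (b). Part (c) follows from (2.4), part (b), and Lemma 2.4(a). ∎

Let $P$ be the polynomial that attains $\mu$:
$$P=\mu^{-1}\sum t^{|S|+|T|}\,\overline{\langle c_S^\dagger c_T\rangle_v}\;c_S^\dagger c_T,$$
summed over the monomials in $\mathcal P$. It is Hermitian, with $|P|=1$ and $\langle P\rangle_v=\mu$. By Lemma 3.2(a), the vector $\zeta=(1-P/\mu)v$ satisfies
$$\|\zeta\|^2=\|Pv\|^2/\mu^2-1=O(\eta).\tag{3.3}$$

### 3.2 Even polynomials act as scalars

**Lemma 3.3.** *Every $Y\in\mathcal P$ satisfies $\|(Y-\langle Y\rangle_v)v\|^2=O\big(w^{-3/2}\mu^2|Y|^2\big)$.*

*Proof.* Normalize $|Y|=1$, and put $y=\langle Y\rangle_v$ and $x=(Y-y)v/\mu$. Since $|y|\le\mu$, Lemma 3.2 applies to each of $v$, $\zeta$, and $x$. We have $x\perp v$, $\|x\|=O(1)$, and $\langle x|Y|v\rangle=\mu\|x\|^2$.

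We first show that $P$ is nearly maximal on $x$ as well. Apply (2.3) to $Y^\dagger$ and $P$. The term $S=\emptyset$ is $YP$, so
$$|\langle x|[Y,P]|v\rangle|\le\sum_{s\ge1}\Big(\sum_{|S|=s}\|(\partial_SY^\dagger)x\|^2\Big)^{1/2}\Big(\sum_{|S|=s}\|(\partial_SP)v\|^2\Big)^{1/2}.$$
By Lemmas 3.2 and 2.4(a), the $s$-th term is $O(\mu^2\kappa^s)$ for even $s$ and $O(\mu^2\kappa^{s+1})$ for odd $s$. The sum is $O(\mu^2\kappa^2)$. Moreover,
$$(\mu-P)x=(Y-y)\zeta+\mu^{-1}[Y,P]v,$$
and $\|(Y-y)\zeta\|=O(\mu\sqrt\eta)$ by (3.3) and Lemma 3.2(b). Hence
$$\langle P\rangle_x=\mu\|x\|^2+O(\mu w^{-3}).\tag{3.4}$$

Next we test the stopping condition on superpositions of $v$ and $x$. Averaging over a uniform phase $\varphi$,
$$\mathbb E\,\mu(v+e^{i\varphi}x)^2=\|\tau(v,v)+\tau(x,x)\|^2+\|\tau(v,x)\|^2+\|\tau(x,v)\|^2\ \ge\ (\mu+\langle P\rangle_x)^2+|\langle x|Y|v\rangle|^2 .$$
By (3.2), the left side is at most $\mu^2(1+\|x\|^2)^2+O(\mu^2\eta)$. By (3.4), the right side equals $\mu^2(1+\|x\|^2)^2+\mu^2\|x\|^4+O(\mu^2w^{-3})$. Thus $\|x\|^4=O(w^{-3})$. ∎

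### 3.3 The covariance matrix is nearly pure

**Lemma 3.4.** *Some pure Gaussian state $g$ has $\langle N_g\rangle_v=O(Dw^{-1/4})$.*

*Proof.* The numbers $\pi_j=|P_{2j}|^2=t^{2j}A_j(v)/\mu^2$, for $j\le k/2$, form a probability distribution. Also $\langle P_{2j}\rangle_v=\mu\pi_j$. We bound the mean $J=\sum_jj\pi_j$ from both sides.

*Lower bound.* Let $\alpha=w^{-1/4}$. Jensen's inequality, Lemma 2.2(d), (3.1), and $t^2M\le w+1$ give
$$e^{-\alpha J}\le\sum_j\pi_je^{-\alpha j}\le\exp\big(e^{-\alpha}(w+1)-w+2\sqrt w\big).$$
Therefore
$$J\ge w-O(w^{3/4}).\tag{3.5}$$

*Replacing $P$ by a quadratic.* The numbers $y_{ab}=\langle\partial_b\partial_aP\rangle_v$ are antisymmetric and purely imaginary. Let $H$ be the normal-ordered form of $\sum_{a<b}y_{ab}\xi_a\xi_b$. It is Hermitian and homogeneous of degree two, with $\partial_b\partial_aH=y_{ab}$. Put $Q=P-H$ and apply (2.4) to each odd operator $\partial_aQ$:
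$$\sum_a\|(\partial_aQ)v\|^2\le\sum_{a,b}\|(\partial_b\partial_aP-y_{ab})v\|^2+\sum_a\sum_{|S|\ge3\ \mathrm{odd}}\|(\partial_S\partial_aP)v\|^2 .$$
By Lemmas 3.3 and 2.4(a), the first sum on the right is $O(w^{-3/2}\mu^2\kappa^2)$. By Lemmas 3.2(b) and 2.4(a), the second is $O(\mu^2\kappa^4)$. Hence
$$\sum_a\|(\partial_aQ)v\|^2=O(\mu^2w^{3/2}/D).\tag{3.6}$$

Checking monomials gives Euler's identity for even operators:
$$\sum_j2j\,Q_{2j}=\sum_{i=1}^n\big(c_i^\dagger[c_i,Q]+[Q,c_i^\dagger]c_i\big).$$
Take expectations in $v$. Since $Q$ is Hermitian and $\sum_i\|[c_i,Q]v\|^2\le\sum_a\|(\partial_aQ)v\|^2$, Cauchy–Schwarz and (3.6) give
$$|\mu J-\langle H\rangle_v|\le\langle N\rangle_v^{1/2}\Big(\sum_a\|(\partial_aQ)v\|^2\Big)^{1/2}=O(\mu w^{3/4}).\tag{3.7}$$

*Upper bound.* Put $h^2=\sum_{a<b}|y_{ab}|^2$ and $\iota=\sum_{a<b}\bar y_{ab}\partial_b\partial_a$. By Lemma 2.4(b),
$$h^2=\langle\iota P\rangle_v\le\mu\,|\iota P|\le\mu\,t\,h\sqrt J .$$
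Consequently
$$\langle H\rangle_v\le h\sqrt{A_1(v)}\le\mu\sqrt{J\,t^2A_1(v)}\le\tfrac\mu2\big(J+t^2A_1(v)\big).$$
With (3.7) and (3.5), this gives $t^2A_1(v)\ge w-O(w^{3/4})$, that is, $A_1(v)\ge D-O(Dw^{-1/4})$. Since $\langle N\rangle_v\le D+O(w^8)$, Lemma 2.1(a) finishes the proof. ∎

### 3.4 Undoing the filters

*Proof of Theorem 3.1.* Take $g$ from Lemma 3.4. All balls in this proof are centered at $g$.

We first bound the filters on these balls. By Lemma 2.1(b), the compression of $N$ to the ball of radius $2D$ has norm $O(D)$. Since $N$ has degree two, $\|(N+1)^{k/2}x\|\le D^{O(w)}\|x\|$ on the ball of radius $D+k$. For $x,x'$ in that ball and $Q\in\mathcal P$,
$$|\langle x'|Q|x\rangle|^2\le|Q|^2\sum_{|S|,|T|\le k}\|c_Sx'\|^2\|c_Tx\|^2\le|Q|^2\,\langle(N+1)^k\rangle_{x'}\,\langle(N+1)^k\rangle_x .$$
So $\|Qx\|\le D^{O(w)}|Q|\,\|x\|$ on the ball of radius $D$.

By Markov's inequality, $u=\Pi^g_{\le r'}v$ has $\|u\|^2\ge1/2$ for some $r'=O(Dw^{-1/4})$. Write $v=Z^{-1}F_\ell\cdots F_1\phi$, where $Z\ge e^{-w\ell}$. The vector $u'=F_1^\dagger\cdots F_\ell^\dagger u$ lies in the ball of radius $r=r'+2k\ell=O(Dw^{-1/4})$. As $r\le D$, its norm is at most $D^{O(w\ell)}$. Finally,
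$$\tfrac12\le\langle u|v\rangle=Z^{-1}\langle u'|\phi\rangle\le D^{O(w^8)}\,\|\Pi^g_{\le r}\phi\| .\qquad∎$$

## 4 Proof of the inverse theorem

### 4.1 Reducing the angle

**Lemma 4.1.** *Let $\phi$ be pure, let $j\ge1$ be an integer, and let $\theta,\theta'\in[0,\pi/2]$ satisfy $\sin\theta'=\sin^j\theta$. Then $m_{\theta'}(\phi)\ge m_\theta(\phi)^{2j}$.*

*Proof.* The case $j=1$ is trivial, so let $j\ge2$. Put $\alpha=\pi/2-\theta$ and $\alpha'=\pi/2-\theta'$, so that $\cos\alpha'=\cos^j\alpha$. By Lemma 2.2(b,c) and Jensen's inequality,
$$m_\theta(\phi)^j\le\langle\phi|B_\alpha(\phi)^j|\phi\rangle=\langle\phi^{\otimes(j+1)}|U^{(0,1)}_\alpha\cdots U^{(0,j)}_\alpha|\phi^{\otimes(j+1)}\rangle,$$
where the registers are numbered $0,\dots,j$. The equality follows by expanding each beam splitter, since only even monomials survive on registers $1,\dots,j$.

Second quantization represents $SO(j+1)$ by rotations of the register index, and $U_\alpha^{(0,i)}$ represents a rotation by $\alpha$ in the $(0,i)$ plane. The product of these rotations has $(0,0)$ entry $\cos^j\alpha$. It can therefore be written as $O'RO$, where $R$ rotates the $(0,1)$ plane by $\alpha'$ and $O,O'\in SO(j)$ fix the index $0$.

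The right side above thus equals $\langle\phi\otimes\Phi'|U^{(0,1)}_{\alpha'}|\phi\otimes\Phi\rangle$ for unit vectors $\Phi,\Phi'$ on registers $1,\dots,j$. This is $m_{\alpha'}(\phi,X)$, where $X$ is the even part of the reduction of $|\Phi\rangle\langle\Phi'|$ to register 1. Since $\|X\|_1\le1$, Lemma 2.2(a,c) bounds it by $m_{\alpha'}(\phi)^{1/2}=m_{\theta'}(\phi)^{1/2}$. ∎

**Corollary 4.2** (Weak inverse theorem). *Let $D$ be large and $D^{-1/200}\le\theta\le\pi/4$. If a unit vector $\phi$ has exactly $D$ quasiparticles in some frame and $m_\theta(\phi)\ge\exp(-D^{1/200})$, then*
$$W_{D^{1-1/300}}(\phi)\ge\exp(-D^{1/4}).$$

*Proof.* Let $j$ be minimal with $D\sin^{2j}\theta\le\frac12D^{1/40}$, so that $j=O(\log D)$. Take $\theta'$ as in Lemma 4.1 and put $w=D\tan^2\theta'$. Then $\frac18D^{3/200}\le w\le D^{1/40}$, and
$$m_{\theta'}(\phi)\ge\exp(-2jD^{1/200})\ge e^{-\sqrt w}.$$
Theorem 3.1 gives radius $O(D^{1-3/800})$ and weight $\exp(-O(D^{1/5}\log D))$, which suffices for large $D$. ∎

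### 4.2 Descent through scales

Fix a state $\rho$ and $0<\theta\le\pi/4$. Put $B=B_\theta(\rho)$ and $\lambda=\|B\|$. Call $R$ *admissible* if it is large and
$$\theta\ge R^{-1/250},\qquad\lambda\ge\exp(-R^{1/250}).$$
Every number above an admissible one is admissible. Define
$$f(R)=\max_g\big\|B/\lambda+e^{-N_g/R}\big\| .$$
Since $N_g\preceq n$, we have $f(R)\to2$ as $R\to\infty$.

**Lemma 4.3.** *Suppose $R$ is admissible and $f(R)\ge1.9$. Then some unit vector $u$ of definite parity, in a ball of radius $4R^{1-1/300}$, satisfies*
$$\langle B\rangle_u/\lambda\ge f(R)-1-O(R^{-1/20}).$$
*Consequently $f(R/2)\ge f(R)-O(R^{-1/300})$.*

*Proof.* Let $g$ attain the maximum, let $K=B/\lambda+e^{-N_g/R}$, and let $\phi$ be a unit top eigenvector of $K$ with definite parity. Put $r_0=R^{1-1/300}$.

*Finding a small component.* Both summands of $K$ have expectation at least $0.9$ in $\phi$. The second bound gives $\|\Pi^g_{>R}\phi\|\le0.4$. The first then gives
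$$\|B^{1/2}\Pi^g_{\le R}\phi\|\ge(\sqrt{0.9}-0.4)\sqrt\lambda\ge\sqrt\lambda/2 .$$
So for some $D\le R$, the vector $\phi_D=\Pi_D^g\phi$ has $\langle B\rangle_{\phi_D}\ge\lambda/(2R+2)^2$. This implies $\|\phi_D\|\ge1/(2R+2)$. By Lemma 2.2(a), its normalization $\hat\phi_D$ has $m_\theta(\hat\phi_D)\ge\lambda^2/(2R+2)^4$.

If $D\le r_0$, then $W_{r_0}(\hat\phi_D)=1$. Otherwise $D\ge R^{0.99}$, so Corollary 4.2 applies and gives $W_{r_0}(\hat\phi_D)\ge\exp(-R^{1/4})$.

The seminorm $x\mapsto\max_{g'}\|\Pi^{g'}_{\le r_0}x\|$ is invariant under Gaussian unitaries. It is therefore not increased by $\Pi_D^g=\frac1{2\pi}\int_0^{2\pi} e^{i\varphi(N_g-D)}d\varphi$. Hence some $g'$ satisfies
$$\|\Pi^{g'}_{\le r_0}\phi\|^2\ge\exp(-2R^{1/4}).\tag{4.1}$$

*Growing the ball.* Put $h=R^{1/7}$ and $I=\lceil R^{3/10}\rceil$. For $0\le i\le2I$, let
$$r_i=(\sqrt{r_0}+ih)^2\le4r_0,\qquad M_i=\|\Pi^{g'}_{\le r_i}\phi\|^2 .$$
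By (4.1), the product of the $I$ ratios $M_{i+1}/M_{i-1}$ with $i$ odd is at most $\exp(2R^{1/4})$. So some odd $i$ has $M_{i+1}-M_{i-1}=O(R^{-1/20})M_i$. For $x=\Pi^{g'}_{\le r_i}\phi$, the eigenvalue equation gives
$$f(R)M_i=\langle x|K|\phi\rangle=\langle K\rangle_x+\langle x|K|\phi-x\rangle .$$

Split the last term according to the values $r\le r_i<s$ of $N_{g'}$ on its two sides. Since $\|K\|\le2$, the part with $r>r_{i-1}$ and $s\le r_{i+1}$ has modulus at most $M_{i+1}-M_{i-1}$.

All remaining pairs have $\sqrt s-\sqrt r\ge h$. Lemma 2.3(b) applies to both summands of $K$, because $e^{-N_g/R}=B_\vartheta(g)$ with $\cos\vartheta=e^{-1/R}$ and $\vartheta\le\pi/4$. These pairs contribute at most
$$\frac2\lambda\sum_{r\le4r_0}\ \sum_{s:\ \sqrt s\ge\sqrt r+h}e^{-(\sqrt s-\sqrt r)^2/8}\le\lambda^{-1}R^{O(1)}\exp(-R^{2/7}/8)\le M_i/R,$$
where the last step uses (4.1) and $2/7>1/4$.

Thus $u=x/\|x\|$ has $\langle K\rangle_u\ge f(R)-O(R^{-1/20})$. The first claim follows because $e^{-N_g/R}\preceq1$. The second follows from $\langle e^{-2N_{g'}/R}\rangle_u\ge1-8r_0/R$. ∎

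### 4.3 Returning to the input state

*Proof of Theorem 1.3.* We have $\lambda\ge m_\theta(\rho,\sigma)\ge\delta$. Let $R=C(\log(2/\delta)/\varepsilon\theta)^{300}$ for a large absolute constant $C$. Then $R$ is admissible.

Choose $L$ with $f(2^LR)\ge2-R^{-1/300}$, and apply Lemma 4.3 at the scales $2^LR,2^{L-1}R,\dots,R$. The losses sum to $O(R^{-1/300})$, whatever $L$ is. In particular, the hypothesis $f\ge1.9$ holds at every scale. The last application yields a Gaussian state $g$ and a unit vector $u$ of definite parity, in the ball of radius $R$ around $g$, such that
$$\mathrm{tr}(\rho B')=\langle B\rangle_u\ge\big(1-O(R^{-1/300})\big)\lambda,\qquad\text{where }B'=B_\theta(u).\tag{4.2}$$

We claim that $B'$ is negligible outside the ball of radius $4R$. We have $|u\rangle\langle u|\preceq(R+1)\sum_{r\le R}\Pi^g_r|u\rangle\langle u|\Pi^g_r$. By the positivity of $B_\theta$ and Lemma 2.3(a),
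$$\|\Pi^g_{>4R}B'\Pi^g_{>4R}\|\le\sum_{s>4R}\|\Pi^g_sB'\Pi^g_s\|\le(R+1)\sum_{s>4R}e^{-s\sin^2\theta/8}\le e^{-\sqrt R}.$$
Since $0\preceq B'\preceq1$, the triangle inequality for $\|B'^{1/2}\rho^{1/2}\|_2$ now gives
$$\mathrm{tr}(\rho B')^{1/2}\le\mathrm{tr}\big(\rho\,\Pi^g_{\le4R}\big)^{1/2}+e^{-\sqrt R/2}.$$
Combining this with (4.2) and $\lambda\ge\exp(-R^{1/250})$, we obtain
$$W_{4R}(\rho)\ge\big(1-O(R^{-1/300})\big)\lambda\ge(1-\varepsilon)\delta .$$

For the converse, let $g$ attain $W_D(\rho)$. For any $0\le\theta\le\pi/2$, Lemma 2.2(a,b) gives
$$m_\theta(\rho)^{1/2}\ge m_\theta(\rho,g)=\mathrm{tr}\big[\rho(\cos\theta)^{N_g}\big]\ge(\cos\theta)^D\,W_D(\rho).\tag{4.3}$$
∎

## 5 Testing Gaussian states and Slater determinants

### 5.1 Fermionic Gaussian states

*Proof of Theorem 1.4(1) and the converse.* Draw $\theta$ from the triangular density on $[-\pi/4,\pi/4]$. Its Fourier transform is nonnegative and equals $1$ at zero, so $p(\rho)\le\mathbb E\,m_\theta(\rho)$. The density is at most $4/\pi$, so the angles $|\theta|<\varepsilon\delta/8$ contribute at most $\varepsilon\delta/2$. As $m_\theta$ is even in $\theta$, some $\theta\in[\varepsilon\delta/8,\pi/4]$ has $m_\theta(\rho)\ge(1-\varepsilon/2)\delta$. Apply Theorem 1.3 with $\varepsilon/2$.

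Conversely, $\Lambda$ has integer spectrum, and $m_\theta(\rho)\ge0$ for all real $\theta$ by (2.1). By (4.3),
$$p(\rho)=\frac1{2\pi}\int_{-\pi}^{\pi}m_\theta(\rho)\,d\theta\ge\frac{W_D(\rho)^2}{2\pi}\int_{-\pi/2}^{\pi/2}\cos^{2D}\theta\,d\theta=\frac{W_D(\rho)^2}{2\cdot4^D}\binom{2D}D\ge\frac{W_D(\rho)^2}{4\sqrt{D+1}}.\qquad∎$$

### 5.2 Slater determinants

Here $c_j$ and $N$ refer to the physical particles. The Slater test of [IOP+26] projects onto the kernel of $G=\sum_jc_j\otimes c_j^\dagger$.

*Proof of Theorem 1.4(2).* We have $\Lambda=G+G^\dagger$ and $[G,G^\dagger]=1\otimes N-N\otimes1$. When both registers have the same particle number, $\ker G$ is therefore contained in $\ker\Lambda$. So $p(\rho)\ge\delta$. By part (1), some Gaussian state $g$ has $\mathrm{tr}(\rho\,\Pi^g_{\le D_1})\ge(1-\varepsilon/2)\delta$, with $D_1=(2/\varepsilon\delta)^{O(1)}$. It remains to round $g$ to a Slater determinant.

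By the Bloch–Messiah theorem [BM62], in a suitable orbital basis $g$ is a product of empty modes, filled modes, and pairs $x_i|00\rangle+y_i|11\rangle$ with $x_i,y_i\ge0$. Put $V=\sum x_i^2y_i^2$ and $\theta=(D_1+2)^{-1/2}$. Let $\sigma$ be the uniform mixture of the states $g_\varphi=e^{i\varphi N}g$.

Since $\rho$ commutes with $N$, we have $m_\theta(\rho,\sigma)=m_\theta(\rho,g)\ge\delta/4$. By Lemma 2.2(a,b),
$$\frac{\delta^2}{16}\le m_\theta(\sigma)=\mathbb E_\varphi\big\langle(\cos\theta)^{N_g}\big\rangle_{g_\varphi}=\mathbb E_\varphi\prod_i\big(1-4x_i^2y_i^2\sin^2\varphi\,\sin^2\theta\big)=O\Big(\frac1{\theta\sqrt V}\Big).$$
Hence $V=O((D_1+2)\delta^{-4})$.

Let $s$ be the Slater determinant that keeps the larger term of each pair. On the odd subspace of a pair, $N_s$ and $N_g$ both count one quasiparticle. On its even subspace, Cauchy–Schwarz gives $N_s\preceq2N_g+4\min(x_i,y_i)^2$. Summing over the pairs, $N_s\preceq2N_g+8V$. By Markov's inequality, $\|\Pi^s_{>D}\Pi^g_{\le D_1}\|^2\le(2D_1+8V)/D$. Therefore
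$$\mathrm{tr}\big(\rho\,\Pi^s_{\le D}\big)^{1/2}\ge\sqrt{(1-\varepsilon/2)\delta}-\sqrt{(2D_1+8V)/D}\,,$$
which is at least $\sqrt{(1-\varepsilon)\delta}$ for some $D=(2/\varepsilon\delta)^{O(1)}$. ∎

### 5.3 The algorithm

In the Jordan–Wigner encoding, each $\gamma_a\otimes\gamma_a$ is the tensor square of a Pauli operator. Bell measurements on the $n$ pairs of corresponding qubits therefore determine $\Lambda$, as in [Tar26, YPH+26].

> **Algorithm 1.** Tolerant tester for quasiparticle weight.
>
> *Input:* $D$, $\varepsilon$, and copies of $\rho$.
>
> 1. Set $\theta=(D+2)^{-1/2}$.
> 2. Measure $\Lambda$ on $O(\varepsilon^{-4})$ independent pairs of copies.
> 3. Accept if the empirical mean of $\cos(\theta\Lambda)$ is at least $7\varepsilon^2/24$. Otherwise reject.

*Proof of Corollary 1.5.* If $W_D(\rho)\ge\varepsilon$, then (4.3) gives $m_\theta(\rho)\ge(1-\theta^2)^D\varepsilon^2\ge\varepsilon^2/3$. Let $D'$ be the radius that Theorem 1.3 provides for this angle, threshold $\varepsilon^2/4$, and relative error $1/2$. If $W_{D'}(\rho)\le\varepsilon^2/10$, then $m_\theta(\rho)<\varepsilon^2/4$. By Hoeffding's inequality, the empirical mean differs from $m_\theta(\rho)$ by less than $\varepsilon^2/24$ with probability at least $2/3$. ∎

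## 6 Lower bounds

### 6.1 Quasiparticles are necessary

*Proof of Theorem 1.6(1).* Let $\psi$ be Haar random in the $D$-particle space, which has dimension $d=\binom nD$. Since $W_D(\psi)=1$, the bounds on $m_{\pi/4}$ and $p$ follow from the converses in Theorems 1.3 and 1.4.

Up to phase, every pure Gaussian state is obtained from one of two Fock states by a fixed sequence of $O(n^2)$ Majorana plane rotations. Discretizing the angles gives a $(1/d)$-net of size $\exp(O_D(n^2\log n))$. Each fixed unit vector $g$ has $\Pr[|\langle g|\psi\rangle|^2\ge x]\le e^{-(d-1)x}$. A union bound gives $W_0(\psi)=O_D(n^{2-D}\log n)$ with positive probability.

A ball of radius $D-3$ has an orthonormal basis of at most $(n+1)^{D-3}$ Gaussian states. Hence $W_{D-3}(\psi)\le(n+1)^{D-3}W_0(\psi)=O_D(n^{-1}\log n)$. ∎

### 6.2 The weight is optimal

*Proof of Theorem 1.6(2).* Choose even-weight strings $x_1,\dots,x_M\in\{0,1\}^n$ with pairwise Hamming distances $d_{ij}\ge d$, where $d\to\infty$ with $n$. Put $\psi=M^{-1/2}\sum_i|x_i\rangle$.

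Dephasing $\psi$ in the Fock basis only deletes nonnegative terms from (2.1). Since every $d_{ij}$ is even, for all real $\theta$ we have
$$m_\theta(\psi)\ge M^{-2}\sum_{i,j}(\cos\theta)^{d_{ij}}\ge1/M .$$
Averaging over $\theta$ gives $p(\psi)\ge1/M$ as well.

For any Gaussian state $g$ and $0<\vartheta\le\pi/4$, we have $\Pi^g_{\le D}\preceq(\cos\vartheta)^{-D}B_\vartheta(g)$. The operators $N_{x_i}$ commute and satisfy $N_{x_i}+N_{x_j}\succeq d$ for $i\ne j$. By the symmetry of $m_\vartheta$,
$$\sum_i\langle x_i|B_\vartheta(g)|x_i\rangle=\sum_i\big\langle(\cos\vartheta)^{N_{x_i}}\big\rangle_g\le1+M(\cos\vartheta)^{d/2}.$$
Lemma 2.3(b), in the frame of $x_i$, gives $|\langle x_i|B_\vartheta(g)|x_j\rangle|\le e^{-d/8}$ for $i\ne j$. Thus
$$W_D(\psi)\le(\cos\vartheta)^{-D}\Big(\frac1M+(\cos\vartheta)^{d/2}+Me^{-d/8}\Big).$$
Taking $\vartheta=d^{-1/4}$ completes the proof. ∎
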